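# The Branching Factor of Exact Search in Uniform Decision Trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

Qi and Poole adapted alpha–beta pruning to decision trees, in which choice nodes minimize and chance nodes average. We ask how much their depth-first Algorithm A prunes when the tree is deep. We consider uniform trees with $d$ stages, $b\ge2$ actions per choice node and $k\ge2$ equally likely outcomes per chance node, with $b$ and $k$ fixed. If the regrets of the actions are bounded and the heuristic error tends to infinity with the height, however slowly, then under every ordering Algorithm A has the branching factor $bk$ of brute force.

For the zero heuristic and independent arc costs with a common bounded density on $[0,1]$, we prove sharp bounds that hold with probability tending to one. Every exact algorithm that treats the outcomes of a chance node one after another expands at least $(bk)^d d^{-\gamma+o(1)}$ nodes, and Algorithm A with perfect ordering attains this bound. Here $1+\gamma$ is the ratio of the mean arc cost to the optimal cost per stage. Over all exact algorithms, the optimal number of expansions is $\rho^{d+o(d)}$, where $\rho<bk$ is determined by an entropy-regularized value function. An algorithm tuned to the cost distribution attains this number in linear space.

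**Key words:** decision trees, heuristic search, branching factor, average-case analysis.

## 1 Introduction

Depth-first search with pruning has a strong theoretical record. On minimax trees, alpha–beta with perfect ordering examines about the square root of the number of leaves (Knuth and Moore 1975). With independent continuous leaf values, its branching factor is optimal among all algorithms (Pearl 1982, Tarsi 1983). On OR trees with random arc costs (Karp and Pearl 1983), depth-first branch-and-bound is asymptotically optimal in the regime where best-first search takes exponential time (Zhang and Korf 1995).

Ballard (1983) carried this kind of pruning over to trees with chance nodes. Qi and Poole (1993) developed a version for decision trees, Algorithm A, that uses an admissible heuristic. They observed that a perfect heuristic, with the ordering it induces, reduces the work on a uniform tree by a factor $b^d$, which they named the ideal cutoff ratio. They did not determine how much of this ratio survives when the heuristic is imperfect.

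Other work on chance nodes does not settle this either. Ballard's analysis concerns shallow trees of growing width. Hauk *et al.* (2004) measured the savings of his procedures experimentally. Lanctot *et al.* (2013) and Raat *et al.* (2026) study approximate evaluation, by sampling and by quantum queries respectively. We know of no earlier determination of the savings as a function of depth, or of the optimal branching factor for solving random decision trees exactly.

This article determines both for uniform trees with equally likely outcomes. When regrets are bounded and heuristic errors are large and vary slowly with height, the logarithm of the best cutoff ratio is essentially the sum, over the stages, of *mean regret divided by heuristic error*. Thus a heuristic with a fixed relative error saves only a polynomial factor.

On random trees with the zero heuristic, the polynomial limit applies to every exact algorithm that never returns to an outcome after starting the next one. Yet exponential savings are available, and we find the best possible exponent. Chance nodes therefore open an exponential gap between one-pass and optimal search, a gap that the two classical models do not have.

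Section 2 fixes the model. Section 3 analyzes Algorithm A on deterministic trees, and Section 4 treats random trees. Section 5 gives the optimal branching factor and an algorithm attaining it. Section 6 lists open questions. The longer proofs are in the Appendix.

## 2 Uniform Decision Trees and Their Search

Fix integers $b,k\ge2$. We call the choice nodes *states*. In a *uniform tree of depth $d$*, the root has height $d$. Each state of height $j\ge1$ has $b$ *actions*. An action $a$ has a cost $c(a)$ and leads to a chance node, also denoted by $a$, with $k$ equally likely *outcomes* of height $j-1$. Nodes of height $0$ are terminals and have given values. The $bk$ outcomes immediately below a state are its *successors*.

The min–exp value $V$ is defined as usual. For a chance node, $V(a)$ is the mean value of its outcomes. For a state,
$$V(n)=\min_a Q(a),\qquad Q(a)=c(a)+V(a).$$
The *regret* of an action $a$ of $n$ is $g(a)=Q(a)-V(n)$. The *mean regret* of $n$ is the average regret of its $b$ actions.

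A heuristic $h$ is assumed to satisfy $h\le V$ at states and $h=V$ at terminals. At a chance node it is the mean of $h$ over the outcomes. Its *error* is $e=V-h$.

*Expanding* a state reveals the costs of its actions and generates its successors with their heuristic values. Only the root and generated states can be expanded. The tree has $\Theta((bk)^d)$ states. If a search makes $N$ expansions, we call $R=(bk)^d/N$ its *cutoff ratio*, and we call the limit of $N^{1/d}$ its *branching factor*. For random trees the limit is taken in probability.

Algorithm A searches a node $x$ with a bound $\beta(x)$. It returns $V(x)$ if $V(x)<\beta(x)$, and $\infty$ otherwise (Qi and Poole 1993, Theorem 1). The bound at the root is any number above the root value, or $\infty$. If a state $n$ has actions $a_1,\dots,a_b$ and a chance node $a$ has outcomes $n_1,\dots,n_k$, both in search order, then
$$\beta(a_i)=\min\{\beta(n),Q(a_1),\dots,Q(a_{i-1})\}-c(a_i),\tag{1}$$
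$$\beta(n_i)=k\beta(a)-\sum_{l<i}V(n_l)-\sum_{l>i}h(n_l).\tag{2}$$

The algorithm abandons $a$ as soon as its running estimate $\frac1k\big(\sum_{l<i}V(n_l)+\sum_{l\ge i}h(n_l)\big)$ reaches $\beta(a)$. This estimate is nondecreasing in $i$. Hence a non-root state $n$ is expanded exactly when its parent state is expanded and $h(n)<\beta(n)$.

We allow all orderings, including ones that depend on the whole tree. An ordering is *perfect* if an optimal action comes first at every state.

## 3 The Cutoff Ratio of Algorithm A

### 3.1 Slack

Write $x^+=\max\{x,0\}$. To refute a node, the search need not establish its full value, but may fall short by $(V-\beta)^+$. We track the largest value that this allowance can take.

Given an order of the outcomes at every chance node, define the *slack* $s$ by $s(\text{root})=0$ and
$$s(n_i)=\Big(k\big(s(n)+g(a)\big)-\sum_{l>i}e(n_l)\Big)^+,\tag{3}$$
where $n_1,\dots,n_k$ are the outcomes of an action $a$ of $n$. A state is *live* if $s<e$ at that state and at every state above it.

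**Lemma 1** *Algorithm A expands every live state. Under a perfect ordering, an expanded state is live provided that it and the states above it have positive error.*

**Proof.** Put $\sigma=(V-\beta)^+$, which is zero at the root. The minimum in (1) is at least $\min\{\beta(n),V(n)\}=V(n)-\sigma(n)$. Therefore $\sigma(a_i)\le\sigma(n)+g(a_i)$.

Suppose that $a_1$ is optimal. For $i>1$ the minimum equals $V(n)-\sigma(n)$, and for $i=1$ we have $\sigma(a_1)=\sigma(n)$. So equality holds for all $i$ in this case.

Equation (2) gives $\sigma(n_i)=\big(k\sigma(a)-\sum_{l>i}e(n_l)\big)^+$. By induction $\sigma\le s$, with equality under a perfect ordering. Finally, $\sigma<e$ implies $h<\beta$, and the converse holds when $e>0$. □

Equation (3) shows the weakness of the mechanism. A chance node passes all its slack to its last outcomes. Slack is multiplied by $k$ at each stage and is soon spent on deleting a whole subtree. Deleting a fraction $x$ of the states at some height uses, on average, $x$ times the error at that height. The algorithm thus spends its slack high in the tree, where errors are large and slack buys the least.

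### 3.2 The effect of heuristic error

**Theorem 1** *Fix $G>0$, an integer $J\ge1$, and sequences $(r_j)$ and $(e_j)$ such that $e_j\ge10^4G$ and $|e_{j+1}-e_j|\le G$ for all $j\ge J$. Consider uniform trees of depth $d\ge J$ in which all regrets are at most $G$. Put*
$$\Lambda_d=\sum_{j=J+1}^d\frac{r_j}{e_j},\qquad \Delta_d=1+\sum_{j=J+1}^d e_j^{-3/2}.$$

*(a) Suppose that every state of height $j\ge J$ has error at least $e_j$ and mean regret at most $r_j$. Then, under every ordering, the cutoff ratio of Algorithm A satisfies $\ln R\le\Lambda_d+O(\Delta_d)$.*

*(b) Suppose that every state of height $j\ge J$ has error in $(0,e_j]$ and mean regret at least $r_j$. Then, under every perfect ordering, $\ln R\ge\Lambda_d-O(\Delta_d)$.*

*The implied constants depend only on $b,k,G,J$.*

The proof is in the Appendix.

**Corollary 1** *Consider uniform trees whose regrets are bounded independently of $d$.*

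*(a) If the error at every state of height $j$ is at least $e_j$, for a fixed sequence $e_j\to\infty$, then Algorithm A has branching factor $bk$ under every ordering.*

*(b) If this error is at least $\varepsilon j$ for a fixed $\varepsilon>0$, and all mean regrets are at most $r$, then $R=O(d^{r/\varepsilon})$ under every ordering.*

**Proof.** Let $G>0$ bound the regrets. For (a), replace $e_j$ by $\inf_i(e_i+G|i-j|)$. This sequence is no larger, tends to infinity, and has increments at most $G$ in absolute value. With $r_j=G$ and $J$ large, both $\Lambda_d$ and $\Delta_d$ are $o(d)$. For (b), take $G\ge\varepsilon$, $e_j=\varepsilon j$ and $r_j=r$. Then $\Delta_d=O(1)$. □

### 3.3 An example

Let $b=k=2$. Give every state one action of cost 1 and one of cost 2, and let the terminal values and the heuristic be zero. A state of height $j$ has error $j$ and mean regret $1/2$. By Theorem 1, Algorithm A with perfect ordering makes $\Theta(4^d/\sqrt d)$ expansions.

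To prove that the root has value $d$, however, it suffices to expand the states whose path cost from the root is below $d$. Their number satisfies $N_d=1+2N_{d-1}+2N_{d-2}$, so it is only $\Theta((1+\sqrt3)^d)$.

### 3.4 A remark

Some restriction on regrets is necessary. If every non-optimal action has regret at least the error at its chance node, then a perfect ordering cuts off all such actions at once, and the ideal cutoff ratio is attained.

## 4 Sequential Search of Random Trees

### 4.1 The model

From now on the terminal values and the heuristic are zero, so that $e=V$. The action costs are independent and identically distributed on $[0,1]$, with mean $\bar c$ and with a density bounded by $\varphi$. The letter $C$ denotes positive constants that depend only on $b$, $k$ and this distribution. *With high probability* means with probability tending to one as $d\to\infty$.

Let $\bar V_j$ be the expected value of a state of height $j$.

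**Lemma 2** *There is a constant $\mu$ with $0<\mu\le\bar V_1<\bar c$ such that $\bar V_j=\mu j+O(1)$. Every state $n$ of height $j$ satisfies*
$$\Pr\big(|V(n)-\mu j|>x\big)\le C\exp(-x^2/C).$$

The proof is in the Appendix. The constant $\mu$ is the optimal cost per stage. We define
$$\gamma=\frac{\bar c}{\mu}-1.$$

### 4.2 Sequential algorithms

An algorithm is *exact* if it returns the root value for every assignment of costs in $[0,1]$. It is *sequential* if, after expanding a new outcome of a chance node, it never again expands a state below a previously expanded outcome of that chance node. It may switch among actions freely.

Algorithm A and Ballard's Star1 are sequential. So is AO\* with left-to-right tip selection, the rule in Qi and Poole's example of non-termination. Our lower bounds also cover randomized algorithms that never err, by fixing their random choices.

**Lemma 3** *Run an exact sequential algorithm on any tree with costs in $[0,1]$. Order the outcomes of each chance node by the time of their first expansion, with unexpanded outcomes last. Then every state that is live for this order is expanded.*

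**Proof.** Suppose that a live state $n$ is not expanded. Let $m_0,a_0,m_1,\dots,m_t=n$ be the path to it from the root. Call an outcome of $a_i$ *later* if it follows $m_{i+1}$ in the order.

For $x\in[0,1]$, build a tree $T_x$ as follows. Set all costs below later outcomes to zero. Give the actions of $n$ cost $x$, and set all deeper costs below $n$ to zero. Write $V_x$ for values in $T_x$.

The run on $T_x$ agrees with the original run until it halts or first selects a later outcome for expansion. If it selects a later outcome of $a_i$, then $m_{i+1}$ has already been expanded, and the subtree of $m_{i+1}$ is closed from then on. So $n$ is never expanded in $T_x$, and the output does not depend on $x$.

Put $w=V-s$. Since $n$ is live, $w(n)>0$. For $x<w(n)$, we show by upward induction that $V_x(m_i)<w(m_i)$ and that $a_i$ is the unique optimal action of $m_i$ in $T_x$. The inequality holds for $i=t$. If it holds for $i+1$, then (3) gives
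$$kV_x(a_i)<kV(a_i)-\sum_{m\text{ later}}V(m)-s(m_{i+1})\le kV(a_i)-k\big(s(m_i)+g(a_i)\big).$$
Hence $c(a_i)+V_x(a_i)<w(m_i)\le V(m_i)$. The other actions of $m_i$ are unchanged, so the induction step follows.

Consequently $V_x(m_0)=V_0(m_0)+xk^{-t}$ for small $x$. This contradicts exactness. □

**Theorem 2** *With high probability, every exact sequential algorithm expands at least*
$$(bk)^d\,d^{-\gamma+o(1)}$$
*states of the random tree, and Algorithm A with any perfect ordering expands $(bk)^d d^{-\gamma+o(1)}$ states.*

The proof is in the Appendix. The lower bound also applies to both iterative-deepening algorithms of Qi and Poole when they are run until an optimal solution is found, because their last iteration is a run of Algorithm A.

## 5 The Optimal Branching Factor

### 5.1 Soft values

For $\theta\ge0$, define $F_\theta$ to be zero at terminals and the mean over the outcomes at chance nodes. At states, put
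$$F_\theta(n)=\ln\Big(k\sum_a\exp\big(F_\theta(a)-\theta c(a)\big)\Big).\tag{4}$$
Up to signs and an additive constant, this is the soft Bellman recursion of maximum-entropy control (Ziebart 2010).

We use the Gibbs identity $\ln\sum_a\exp(x_a)=\max_\pi\sum_a\pi(a)(x_a-\ln\pi(a))$. By induction it gives
$$F_\theta(n)=\max_\pi\ \mathbb E_\pi\sum_t\Big(\ln\frac{k}{\pi(a_t)}-\theta c(a_t)\Big).\tag{5}$$
Here $\pi$ ranges over randomized strategies, and $a_0,a_1,\dots$ are the actions taken from $n$ onwards. The maximum is attained by
$$\pi(a)=k\exp\big(F_\theta(a)-\theta c(a)-F_\theta(n)\big).\tag{6}$$
Let $p_j(\theta)$ be the expectation of $F_\theta$ at a state of height $j$.

**Lemma 4** *The limit $p(\theta)=\lim_j p_j(\theta)/j$ exists and equals $\sup_j p_j(\theta)/j$. It has a unique zero $\theta^*>0$. The number*
$$\rho=\exp(\theta^*\mu)$$
*satisfies $k\le\rho<bk$.*

**Proof.** In (5), use the maximizing strategy for the top $i$ stages taken alone, followed by the maximizing strategies of the subtrees. Independence gives $p_{i+j}\ge p_i+p_j$. Since $p_j\le j\ln(bk)$, Fekete's lemma gives the first assertion.

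Every strategy from a state $n$ of height $j$ has expected cost in $[V(n),j]$. So for $\theta'>\theta$,
$$(\theta'-\theta)\mu\le p(\theta)-p(\theta')\le\theta'-\theta.$$
Thus $p$ is continuous and $p(\theta)+\theta\mu$ is nonincreasing. As $p(0)=\ln(bk)$ and $\mu>0$, there is a unique zero. Using an optimal deterministic strategy in (5) gives $p(\theta)\ge\ln k-\theta\mu$, so $\rho\ge k$.

By (4) and the arithmetic–geometric mean inequality,
$$\exp F_\theta(n)\le\sum_a\exp(-\theta c(a))\sum_{m\text{ outcome of }a}\exp F_\theta(m).$$
Taking expectations and applying Jensen's inequality, we get
$$p(\theta)\le\ln(bk)+\ln\mathbb E\exp(-\theta c).\tag{7}$$
Since $\bar c>\mu$, it follows that $p(\theta)+\theta\mu<\ln(bk)$ for all small $\theta>0$. By monotonicity this also holds at $\theta^*$, so $\rho<bk$. □

The gap between $\rho$ and $bk$ can be large. For costs uniform on $[0,1]$, inequality (7) gives $\theta^*<bk$, while $\mu\le\bar V_1=1/(b+1)$. Hence $\rho<\exp(k)$, whatever the number of actions.

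### 5.2 A lower bound

**Theorem 3** *With high probability, every exact algorithm expands at least $\rho^{d-o(d)}$ states of the random tree.*

### 5.3 An optimal algorithm

We attain this bound by supplying Algorithm A with a heuristic computed by a preliminary search. The idea of probing outcomes before searching them in full comes from Ballard's Star2. Dividing a node budget according to a randomized strategy is the principle of Levin tree search (Orseau *et al.* 2018). Our contribution is the choice of strategy and budget.

Let $L=\lceil d^{1/4}\rceil$. For a state $n$ of height $j$, truncate its subtree at the largest height below $j$ that is a multiple of $L$, and treat the nodes at that height as terminals. Compute (4) in this truncated subtree with $\theta=\theta^*$. Denote the results for $n$ and its actions by $F^L(n)$ and $F^L(a)$.

From now on, $\pi$ is the strategy given by (6) for these values. Computing $\pi$ at one state takes $O((bk)^L)$ expansions, in depth-first order.

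```
probe(n, budget)
   if n is a terminal or budget < 1 then return 0;
   compute pi(a) for the actions a of n;
   best = infinity;
   for each action a of n do
       sum = 0;
       for each outcome m of a do
           sum = sum + probe(m, budget * pi(a) / k);
       best = min {best; c(a) + sum / k};
   return best;
```
Figure 1: The probing procedure

Using the procedure in Fig. 1, define for a node $n$ of height $j$
$$h^\circ(n)=\texttt{probe}\big(n,\ \rho^j\exp(d^{0.9})\big).$$
This heuristic is admissible because costs are nonnegative. *Algorithm P* is Algorithm A with heuristic $h^\circ$ and with actions ordered by increasing $c(a)+h^\circ(a)$. On expanding a state, it computes $h^\circ$ for the successors and keeps the results on the recursion stack.

**Theorem 4** *Algorithm P, with the parameters $\theta^*$ and $\rho$ of the cost distribution, is exact and stores $O(d)$ real numbers. With high probability it makes at most $\rho^{d+o(d)}$ expansions on the random tree, counting repeated expansions and all work done to compute $h^\circ$.*

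Theorems 3 and 4 are proved in the Appendix.

## 6 Conclusions and Future Work

On uniform decision trees with bounded regrets, Algorithm A cannot lower the branching factor if the heuristic error tends to infinity with the height. In the random model, sequential algorithms save at most a factor $d^{\gamma+o(1)}$, while the optimal branching factor $\rho$ is strictly below $bk$. The obstacle in this model is the refusal to return to an earlier outcome. Memory is not the obstacle, since linear space suffices to attain $\rho$.

Several questions remain open. We have not treated unequal outcome probabilities or shared subgraphs. For orderings that do not know the optimal action, we bound the savings of Algorithm A but do not determine their exponent. It would also be useful to know whether AO\* with breadth-first tip selection attains $\rho$.

## A The Proofs of Theorems

### A.1 Slack along a random path

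We first analyze recursion (3) when the error depends only on the height. We write $\mathbb E[X;\mathcal A]$ for $\mathbb E[X\mathbf 1_{\mathcal A}]$.

**Lemma 5** *Let $G>0$, and let $e_J,\dots,e_d\ge10^4G$ have consecutive differences at most $G$ in absolute value. For $J<j\le d$, let $g_j\in[0,G]$ be random. Let $U_j$ be uniform on $\{0,\dots,k-1\}$ and independent of $(g_d,\dots,g_j,U_d,\dots,U_{j+1})$. Define*
$$s_d=0,\qquad s_{j-1}=\big(k(s_j+g_j)-U_je_{j-1}\big)^+.$$
*Let $\mathcal L_j$ be the event that $s_i<e_i$ for all $i\ge j$. Put $P_j=\Pr(\mathcal L_j)$ and $\delta_j=\sqrt{G/e_j}$. Then:*

*(a) $P_{j-1}\ge(1-5\delta_j)P_j\ge0.95P_j$ for $J<j\le d$.*

*(b) For $J\le i\le d$, with an absolute implied constant,*
$$-\ln P_i=\sum_{j>i}\frac{\mathbb E[g_j\mid\mathcal L_j]}{e_j}+O\Big(1+\sum_{j>i}\delta_j^3\Big).$$

**Proof.** Put $S_j=\mathbb E[s_j;\mathcal L_j]$ and $W_j=\mathbb E[\sqrt{s_j};\mathcal L_j]$.

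For $y\ge0$ and $z>0$, the number $\min\{(ky-uz)^+,z\}$ is the length of $[0,ky]\cap[uz,(u+1)z]$. As $u$ ranges over $0,\dots,k-1$, these numbers sum to $k\min\{y,z\}$. At most one of them lies strictly between $0$ and $z$, and that one is at most $ky$. Taking $y=s_j+g_j$ and $z=e_{j-1}$, and averaging over $U_j$, we obtain
$$S_{j-1}+e_{j-1}(P_j-P_{j-1})=\mathbb E[\min\{s_j+g_j,e_{j-1}\};\mathcal L_j],\tag{8}$$
$$W_{j-1}\le k^{-1/2}\big(W_j+\sqrt G\,P_j\big).\tag{9}$$

(a) We show by downward induction that $W_j\le4\sqrt G\,P_j$. This is clear for $j=d$. If it holds for $j$, then
$$S_j\le\sqrt{e_j}\,W_j\le4\delta_je_jP_j.$$
We have $\delta_j\le0.01$ and $e_{j-1}\ge(1-\delta_j^2)e_j$, so (8) gives
$$P_j-P_{j-1}\le\frac{4\delta_j+\delta_j^2}{1-\delta_j^2}P_j\le5\delta_jP_j.$$
Now (9) gives $W_{j-1}\le\frac{5}{0.95\sqrt2}\sqrt G\,P_{j-1}\le4\sqrt G\,P_{j-1}$. This completes the induction and proves (a).

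(b) Put $\Phi_j=P_j-S_j/e_j$. Then $\Phi_d=1$ and $(1-4\delta_j)P_j\le\Phi_j\le P_j$. By (8),
$$\Phi_j-\Phi_{j-1}=\frac{S_j+\mathbb E[g_j;\mathcal L_j]-H_j}{e_{j-1}}-\frac{S_j}{e_j},$$
where $H_j=\mathbb E[(s_j+g_j-e_{j-1})^+;\mathcal L_j]$.

On $\mathcal L_j$, the excess $(s_j+g_j-e_{j-1})^+$ is at most $2G$, and it vanishes unless $s_j\ge e_j/4$. By Markov's inequality,
$$H_j\le2G\cdot\frac{2W_j}{\sqrt{e_j}}\le16\delta_j^3e_jP_j.$$
The first numerator in the formula for $\Phi_j-\Phi_{j-1}$ is $O(\delta_je_jP_j)$. Replacing its denominator by $e_j$ therefore changes the result by $O(\delta_j^3P_j)$. Hence
$$\Phi_j-\Phi_{j-1}=\Big(\frac{\mathbb E[g_j\mid\mathcal L_j]}{e_j}+O(\delta_j^3)\Big)P_j.$$
The fraction in parentheses is at most $\delta_j^2$. Also $P_j=(1+O(\delta_j))\Phi_j$, and $\Phi_{j-1}/\Phi_j\in[0.9,1.1]$. It follows that
$$-\ln\frac{\Phi_{j-1}}{\Phi_j}=\frac{\mathbb E[g_j\mid\mathcal L_j]}{e_j}+O(\delta_j^3).$$
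Summing over $j>i$ proves (b). □

**Proof of Theorem 1.** Fix the tree and the ordering, and choose a root-to-terminal path uniformly at random. Let $g_j$ be the regret of its action at height $j$. Let $U_j$ be the number of outcomes of that action that follow the chosen outcome.

Lemma 5 applies. The event $\mathcal L_j$ is determined by the path down to height $j$. So $\mathbb E[g_j\mid\mathcal L_j]$ is a weighted average of mean regrets at that height.

(a) The right side of (3) is nondecreasing in $s(n)$ and nonincreasing in the errors. Hence the slack of the path's state at height $j$ is at most $s_j$, and this state is live on $\mathcal L_j$. Lemma 1 gives $N\ge(bk)^{d-J}P_J$. The result follows from Lemma 5(b).

(b) The comparison is now reversed. By Lemma 1, at most $(bk)^{d-j}P_j$ states of height $j\ge J$ are expanded. By Lemma 5(a), $P_j\le0.95^{-(j-J)}P_J$. Each state of height $J$ has fewer than $(bk)^J$ states below it. Summing over heights gives $N=O((bk)^dP_J)$, and Lemma 5(b) finishes the proof. □

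### A.2 Concentration

We use the following standard form of Talagrand's (1995) inequality. *Let $f$ be a convex or concave function of independent $[0,1]$-valued variables, and let $f$ be $\lambda$-Lipschitz in the Euclidean norm. Then $\Pr(|f-\mathbb Ef|>x)\le C_0\exp(-x^2/(C_0\lambda^2))$ for an absolute constant $C_0$.*

Call a variable $Z$ *sub-Gaussian* if $\Pr(|Z|>x)\le C\exp(-x^2/C)$. Such a variable satisfies $\mathbb E\exp(Z^2/C)\le2$ for a suitable $C$. A sum of $m$ independent centered sub-Gaussian variables exceeds $x$ in absolute value with probability at most $2\exp(-x^2/(Cm))$.

Under any randomized strategy, a given action $i$ stages below the starting state is used with probability at most $k^{-i}$. These probabilities sum to one at each stage. The expected cost of the strategy is therefore a linear function of the costs whose squared gradient norm is at most $\sum_{i\ge0}k^{-i}\le2$.

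It follows that $V(n)$ is concave and $\sqrt2$-Lipschitz in the costs. By (5), $F_{\theta^*}(n)$ is convex and $\sqrt2\,\theta^*$-Lipschitz. After centering, both are sub-Gaussian, uniformly in the height.

**Proof of Lemma 2.** Playing optimally for the top $i$ stages taken alone, and then optimally in the subtrees, gives $\bar V_{i+j}\le\bar V_i+\bar V_j$.

Conversely, there are at most $b^{k^i}$ deterministic strategies for the top $i$ stages. Each reaches $k^i$ independent states of height $j$. By a union bound, the smallest of the resulting averages of $V$ is below $\bar V_j-x$ with probability at most $2\exp\big(k^i(\ln b-x^2/C)\big)$. Its expectation is thus at least $\bar V_j-C$. Hence $\bar V_{i+j}\ge\bar V_i+\bar V_j-C$.

Fekete's lemma, applied to $\bar V_j$ and to $\bar V_j-C$, gives $\mu$ with $\mu j\le\bar V_j\le\mu j+C$. The tail bound follows from the concentration of $V(n)$.

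The number $\bar V_1$ is the expected minimum of $b\ge2$ independent non-constant costs, so $\bar V_1<\bar c$. Finally, a fixed path has cost at most $\varepsilon d$ with probability at most $(\varphi\varepsilon d)^d/d!\le(3\varphi\varepsilon)^d$. For $\varepsilon<1/(3\varphi bk)$, with high probability all paths cost more than $\varepsilon d$. So $\mu>0$. □

### A.3 Sequential algorithms

**Proof of Theorem 2.** Almost surely $V>0$ at all states. By Lemmas 1 and 3, it suffices to show that with high probability the number of live states is $(bk)^dd^{-\gamma+o(1)}$, simultaneously for all orders of the outcomes. Put
$$\ell=\ln d,\quad G=\ell^{0.6},\quad J=\lceil\ell^{0.9}\rceil,\quad \tau=\lceil\log_2\ell\rceil,\quad \eta=\exp(-\ell^{1.1}).$$

The regret of an action at height $j$ is sub-Gaussian, with mean $r_j=\bar c+\bar V_{j-1}-\bar V_j$. By Lemma 2, the partial sums of $r_j-(\bar c-\mu)$ are bounded. Summation by parts gives
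$$\sum_{j=i+1}^d\frac{r_j}{\mu j}=\gamma\ln(d/i)+O(1).\tag{10}$$

*Step 1: exceptional states.* Call a state $n$ of height $j$ *bad* if one of the following holds:

1. $|V(n)-\mu j|>G$.
2. Some action of $n$ has regret above $G$.
3. $j>\tau$, and the average of the mean regrets of the descendants of $n$ at height $j-\tau$ differs from $r_{j-\tau}$ by more than $G/\ell$.

The average in the third condition has $(bk)^\tau\ge\ell^2$ independent terms. So each state is bad with probability at most $C\exp(-G^2/C)$.

Call a root-to-terminal path *clean* if neither the root nor any outcome of an action on the path is bad. By Markov's inequality, with high probability the fraction of paths that are not clean is at most $\eta$. Fix such a tree and any order of the outcomes. The only remaining randomness is a uniformly chosen path.

*Step 2: comparison.* Let $g_j$ be the minimum of $G$ and the regret of the path's action at height $j$. Define $U_j$ as in the proof of Theorem 1.

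For large $d$, Lemma 5 applies to both sequences $e_j^\pm=\mu j\pm G$, $J\le j\le d$. On a clean path, $\mathcal L_j^-$ implies that the state at height $j$ is live, and liveness of that state implies $\mathcal L_j^+$. Hence the fraction of live states at height $j\ge J$ lies in
$$[P_j^--\eta,\ P_j^++\eta].\tag{11}$$

*Step 3: estimating $P_i$.* Fix either sign and omit it from the notation. We show that
$$-\ln P_i=\gamma\ln(d/i)+O(G)\qquad(J\le i\le d).\tag{12}$$
We argue by downward induction on $i$, assuming only that $P_j\ge d^{-\gamma-1}$ for all $j>i$.

Let $i<j\le d-\tau$. The event $\mathcal L_{j+\tau}$ is determined by the path down to height $j+\tau$. Given that part of the path, the action at height $j$ is uniform among the actions $\tau$ stages below. All regrets are at most $d$. The definition of a bad state therefore gives
$$\mathbb E[g_j;\mathcal L_{j+\tau}]=\big(r_j+O(G/\ell)\big)P_{j+\tau}+O(d\eta).$$
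The numbers $\delta_j=O(\sqrt{G/j})$ decrease with $j$, and $\tau\delta_J\to0$. So Lemma 5(a) gives $P_{j+\tau}-P_j=O(\tau\delta_j)P_j$. By the inductive assumption, $d\eta/P_j=o(1/\ell)$. Consequently
$$\mathbb E[g_j\mid\mathcal L_j]=r_j+O(G/\ell+G\tau\delta_j).$$

Insert this into Lemma 5(b), using $1/e_j=1/(\mu j)+O(G/j^2)$. The top $\tau$ heights contribute $O(\tau G/d)$. The remaining error is at most a constant times
$$1+\sum_{j=J}^d\Big(\frac{G}{\ell j}+\frac{\tau G^{3/2}}{j^{3/2}}+\frac{G}{j^2}\Big)=O\Big(G+\frac{\tau G^{3/2}}{\sqrt J}\Big)=O(G).$$
Together with (10), this proves (12) with a constant independent of $i$. For large $d$ it implies $P_i\ge d^{-\gamma-1}$, so the induction continues.

*Step 4: counting.* By (11) and (12), the number of live states of height $j\ge J$ is
$$(bk)^{d-j}(j/d)^\gamma\exp(O(G)).$$
Every live state of smaller height lies below a live state of height $J$, and each of those has fewer than $(bk)^J$ states below it. The total is therefore $(bk)^dd^{-\gamma}\exp(O(J))$. Since $J=o(\ln d)$, the theorem follows. □

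### A.4 The optimal branching factor

Write $\theta=\theta^*$. For a state or terminal $m$, let $F^\circ(m)=0$ if $L$ divides its height, and let $F^\circ(m)=F^L(m)$ otherwise. Then $F^L(a)$ is the mean of $F^\circ$ over the outcomes of $a$. All these numbers are $O(L)$ in absolute value.

A *segment* is a downward path $n_0,a_0,n_1,\dots,n_T$ starting at any state. For a segment define
$$X_T=\sum_{t<T}c(a_t),\qquad I_T=\sum_{t<T}\ln\frac{k}{\pi(a_t)},$$
$$M_T=\sum_{t<T}\big(V(n_{t+1})-V(a_t)\big),\qquad M'_T=\sum_{t<T}\big(F^\circ(n_{t+1})-F^L(a_t)\big).$$
In a fixed tree, under any strategy and with uniformly random outcomes, $M$ and $M'$ are martingales.

For a state $n$ of height $j$, let $D(n)$ be the maximum of $|V(m)-\mu(j-1)|$ over its successors $m$.

**Lemma 6** *There is a sequence $\varepsilon_d\to0$ such that, with high probability:*

*(a) every state $n$ of height $j$ satisfies $|V(n)-\mu j|\le C\sqrt d$;*

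*(b) every segment satisfies $-\varepsilon_dd\le I_T-\theta X_T-M'_T\le Cd^{7/8}$;*

*(c) every segment satisfies $\sum_{t<T}D(n_t)^2\le Cd$.*

**Proof.** Part (a) follows from Lemma 2 and a union bound.

(b) By (6), $\ln(k/\pi(a_t))=\theta c(a_t)+F^L(n_t)-F^L(a_t)$. For $T\ge1$, summation gives
$$I_T-\theta X_T-M'_T=F^L(n_0)-F^\circ(n_T)+\sum_{\substack{0<t<T\\ L\,\mid\,\mathrm{height}(n_t)}}F^L(n_t).$$
The first two terms are $O(L)$. For a fixed segment, the sum has at most $d/L$ terms, and they depend on disjoint sets of costs. Each has mean $p_L(\theta)$ and is sub-Gaussian after centering. By Lemma 4, $p_L(\theta)\le0$ and $p_L(\theta)/L\to0$.

The sum differs from its mean by more than $xd/\sqrt L$ with probability at most $2\exp(-x^2d/C)$. There are at most $2d(bk)^d$ segments with $T\ge1$. A union bound with a large constant $x$ proves (b), because $d/\sqrt L\le d^{7/8}$.

(c) It suffices to treat root-to-terminal paths $n_0,\dots,n_d$. Let $Y_t=|V(n_t)-\mu(d-t)|$. Let $Z_t$ be the maximum defining $D(n_t)$, taken over the successors other than $n_{t+1}$.

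For a fixed path the $Z_t$ are independent and sub-Gaussian, so $\mathbb E\exp(\sum_tZ_t^2/C)\le2^d$. By Markov's inequality and a union bound, with high probability $\sum_tZ_t^2\le Cd$ on every path.

The recursion for $V$ gives $Y_t\le1+Z_t+Y_{t+1}/k$, and $Y_d=0$. Hence $\|Y\|_2\le2(\sqrt d+\|Z\|_2)$. Since $D(n_t)\le Z_t+Y_{t+1}$, part (c) follows. □

**Proof of Theorem 3.** Fix a tree satisfying Lemma 6. Let $K$ be the set of states that an exact algorithm expands. Setting the action costs of all states outside $K$ to zero does not change the run. So the modified tree has the same root value.

Follow the strategy $\pi$ of the original tree from the root. Stop at the first time $T$ at which $n_T\notin K$. The expected cost of $\pi$ in the modified tree is $\mathbb EX_T$. Therefore
$$\mathbb EX_T\ge V(\text{root})\ge\mu d-C\sqrt d.$$
In particular, $K$ is nonempty for large $d$.

The probability of stopping at a given node is $\exp(-I_T)$, computed along the path to that node. So $\mathbb EI_T$ is the entropy of a distribution on at most $bk|K|$ nodes. Also $\mathbb EM'_T=0$, by optional stopping. Lemma 6(b) now gives
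$$\ln(bk|K|)\ge\mathbb EI_T\ge\theta\,\mathbb EX_T-\varepsilon_dd\ge\theta\mu d-o(d).$$
Since $\rho=\exp(\theta\mu)$, the theorem follows. □

**Proof of Theorem 4.** Exactness follows from the admissibility of $h^\circ$. The main search, the probe and the computation of $\pi$ are depth-first recursions of depth at most $d$, with $O(1)$ numbers per level. It remains to count expansions.

*Step 1: accuracy of the probe.* Fix a tree satisfying Lemma 6 and a state $n$ of height $j$. We show that $h^\circ(n)\ge V(n)-1/d$ for large $d$.

Starting at $n$, follow the minimizing actions of the probe, with uniformly random outcomes. The budget at $n_t$ is $\exp(\theta\mu j+d^{0.9}-I_t)$. Stop at the first time $T$ at which a terminal is reached or the budget is below one. Then
$$h^\circ(n)=\mathbb EX_T=\mathbb E[X_T-M_T].$$

The increments of $M'$ are $O(L)$. Azuma's inequality gives $\Pr(M'_T>d^{7/8})\le\exp(-d^{1/4}/C)$.

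Given the path up to $n_t$, the next increment of $M$ lies in an interval of length $2D(n_t)$. By Hoeffding's lemma, $\exp\big(xM_t-\frac{x^2}{2}\sum_{i<t}D(n_i)^2\big)$ is a supermartingale for every $x$. Using Lemma 6(c) and optimizing $x$, we get $\Pr(M_T>d^{7/8})\le\exp(-d^{3/4}/C)$.

Suppose that neither exceptional event occurs. There are two cases.

Case 1: $n_T$ is a terminal. Summing the inequalities $V(n_t)\le c(a_t)+V(a_t)$ gives $X_T-M_T\ge V(n)$.

Case 2: the budget is below one. Then $I_T>\theta\mu j+d^{0.9}$. For large $d$, parts (b) and (a) of Lemma 6 give
$$X_T-M_T\ge\mu j+d^{0.9}/\theta-O(d^{7/8})\ge V(n).$$

On the exceptional events we still have $X_T-M_T\ge V(n)-2d^2$, since all values lie in $[0,d]$. Hence
$$h^\circ(n)\ge V(n)-4d^2\exp(-d^{1/4}/C)\ge V(n)-1/d.$$

*Step 2: size of the main search.* By Step 1 and the ordering, the first action of each state has regret at most $1/d$. By (1), a later action $a$ is entered only if $c(a)+h^\circ(a)<Q(a_1)$. Its regret is then at most $2/d$.

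Call a state *tied* if two of its actions have $Q$-values within $2/d$ of each other. Consider the unconditioned random tree. Given all costs at smaller heights, a state is tied with probability at most $2b^2\varphi/d$, by the density bound. Exposing costs from the bottom up, any $q$ specified states on a path are all tied with probability at most $(2b^2\varphi/d)^q$. For $q=\lceil d/\sqrt{\ln d}\,\rceil$,
$$(bk)^d\,2^d\,(2b^2\varphi/d)^q\longrightarrow0.$$
So with high probability Lemma 6 holds and no path contains $q$ tied states.

An untied state has only one action with regret at most $2/d$. Consider a walk from the root that chooses uniformly among the actions with regret at most $2/d$, and uniformly among outcomes. Every state of height $j$ that this walk can reach is reached with probability at least $k^{-(d-j)}b^{-q}$. The main search therefore expands at most $k^{d-j}b^q$ states of height $j$.

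*Step 3: total work.* In a probe with initial budget $\lambda$, the budgets at any one depth sum to at most $\lambda$. So at most $d\lambda$ calls expand a state. Each of these costs $O((bk)^L)$ expansions, including the computation of $\pi$. The total number of expansions is at most a constant times
$$\sum_{j=1}^d k^{d-j}b^q\cdot d\,\rho^j\exp(d^{0.9})\,(bk)^L.$$
Since $k\le\rho$ and both $q$ and $L$ are $o(d)$, this is $\rho^{d+o(d)}$. □
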